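\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\diam}{diam}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\roman*)}

\title{The Sample Complexity of Shift-Invariant Kernel Two-Sample Tests for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

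\begin{abstract}
We ask how many observations a kernel two-sample test needs to notice that a waveform, seen up to time shifts and small perturbations, is more frequent in one population than in another. Without shifts, the Gaussian kernel needs a number independent of the resolution $N$ of the signals. We show that its weighted Haar average, at a fixed bandwidth, needs $N^{\Theta(\log\log N)}$ in the worst case, and that for periodic signals no weight improves this rate. The best of all positive definite kernels needs $N^{\Theta(\eps^2/\delta^2)}$ observations, where $\eps$ is the size of the perturbations and $\delta$ is the separation. An explicit invariant kernel attains this order, for both periodic and aperiodic signals. In contrast, a test based on pairwise alignments needs only a bounded number of observations.
\end{abstract}

\section{Introduction}

Signals such as heart sounds are recorded with an arbitrary time origin, so two populations of them should be compared up to time shifts. Tests based on the maximum mean discrepancy (MMD) \cite{gretton} can be adapted to this situation by averaging the kernel over the group \cite{haasdonk,mroueh}. Giacofci, Meynaoui and Podgorny \cite{gmp} extended this construction to non-compact groups by means of a weighting function $\rho$. They proved that the resulting kernel is characteristic on the quotient space, and in their experiments it outperforms alignment to a reference signal. Their theory leaves the weight and the bandwidth free, and it does not say how large the samples must be.

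\medskip
Consider a very plain alternative. Half of the signals of one population are small perturbations of some waveform, and the other population contains nothing close to it. When there are no shifts, the Gaussian MMD test detects this with a sample size that depends neither on the waveform nor on the resolution of the signals. \emph{Can the weight be chosen so that the invariant test keeps this property?} We show that it cannot, and that no other kernel can either. We also determine the size of the loss, both for the kernel of \cite{gmp} and for the best possible kernel.

\medskip
Standard kernels are known to lose power in high dimension \cite{ramdas}, and limitations common to all kernels are known in classification \cite{bendavid}. In our problem the dimension is harmless until shifts are introduced. In multi-reference alignment, lower bounds come from distinct orbits with equal low-order moments \cite{bandeira}, but they concern noise so strong that every method suffers. The closest earlier results are geometric. Khot and Naor \cite{khot} showed by Fourier analysis that some flat tori embed badly in Hilbert space. Das and Rosendal \cite{das} deduced that shift quotients have no bilipschitz embedding in Hilbert space, answering a question from \cite{cahill}. This does not bound the power of a test: their tori are embedded at a small scale with no control of the resolution, and a useful feature map need not even be continuous. Our lower bounds adapt the Fourier argument of \cite{khot} to a torus of signals of constant diameter and resolution $N$. We use it in the noise-stability form familiar from locality-sensitive hashing, where exponents of the type $\eps^2/\delta^2$ also occur \cite{andoni,odonnell}.

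\medskip
\textbf{Contributions.} We obtain the following worst-case sample sizes for signals of resolution $N$.
\begin{itemize}
\item \textbf{The rate of weighted Gaussian kernels.} For every bandwidth $\sigma\ge N^{-1/2}$, the logarithm of the sample size needed by the test of \cite{gmp} is of order
\[
\sigma^{-2}+\log N\cdot\log(2+\sigma^2\log N).
\]
A fixed bandwidth therefore gives a superpolynomial sample size, and we show that the median heuristic does too. For periodic signals, the same formula holds for every normalized weight and every fixed alignment rule.
\item \textbf{A lower bound for all kernels.} For every kernel, there is an alternative against which the permutation test has essentially no power up to $N^{\eps^2/(7\delta^2)}$ observations. A scan test in the quotient distance succeeds with $O(1)$ observations.
\item \textbf{A kernel with the optimal order of exponent.} We build an invariant kernel for which $N^{6\eps^2/\delta^2}$ observations suffice. In the non-compact case, it uses the weight of \cite{gmp}.
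\end{itemize}

\textbf{Organization of the paper.} Section~\ref{sec:back} fixes the test, the signal classes and the weighted kernels. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:proofs} proves them.

\section{Background}\label{sec:back}

\subsection{Kernel two-sample tests}

By a \emph{kernel} we mean a function $k(x,y)=\ip{\Phi(x)}{\Phi(y)}$, where the feature map $\Phi$ is a bounded Borel map into a separable real Hilbert space. We write
\[
\MMD_k(P,Q)=\|\E_P\Phi-\E_Q\Phi\|,\qquad \diam(k)=\sup_{x,y}\|\Phi(x)-\Phi(y)\|.
\]
We observe independent $Z_1,\dots,Z_n\sim P$ and $Z_{n+1},\dots,Z_{2n}\sim Q$, with $n\ge2$. Fix a level $\alpha\in(0,1)$ and a number $B$ of permutations with $\alpha(B+1)\ge1$. Let $\chi_0\in\{\pm1\}^{2n}$ equal $1$ on the first sample and $-1$ on the second, and let $\chi_1,\dots,\chi_B$ be independent uniform permutations of $\chi_0$. The \emph{MMD test} rejects when
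\begin{equation}\label{eq:test}
1+\#\{1\le b\le B:\|T_b\|\ge\|T_0\|\}\le\alpha(B+1),\qquad T_b=\sum_{i=1}^{2n}\chi_{b,i}\Phi(Z_i).
\end{equation}
This is the permutation test of \cite{gmp}. Indeed, for equal sample sizes, the unbiased estimator of $\MMD_k^2$ is an increasing affine function of $\|T_b\|^2$ whose coefficients do not depend on $b$. The test is unchanged if $\Phi$ is translated or rescaled.

\subsection{Time shifts and weighted kernels}

In the \emph{periodic setting}, $G=\R/2\pi\Z$ and $\lambda$ is its Haar probability measure. In the \emph{aperiodic setting}, $G=\R$ and $\lambda$ is the Lebesgue measure. Unless one setting is specified, our statements hold in both. Let $\X$ be the unit sphere of the real space $L^2(G,\lambda)$, on which $G$ acts by $\varphi_tx=x(\cdot-t)$. The null hypothesis is $\Pi_*P=\Pi_*Q$, where $\Pi$ is the projection onto $\X/G$. The quotient distance is
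\[
d(x,y)=\inf_{t\in G}\|x-\varphi_ty\|.
\]
An aperiodic signal has barycenter $\mu(x)=\int u\,x(u)^2\,\dd u$ and dispersion $s(x)$, given by $s(x)^2=\int(u-\mu(x))^2x(u)^2\,\dd u$. The signals of \emph{resolution} $N$ form the invariant set
\[
\X_N=\{x\in\X\cap H^1(G):\ \|x'\|\le N,\ \text{and } s(x)\le1\text{ if }G=\R\}.
\]
They satisfy $\|\varphi_sx-\varphi_tx\|\le N|s-t|$. Kernels and their diameters are always taken on $\X_N$.

\medskip
On $\X$, the Gaussian kernel $k_\sigma(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$ has the feature map
\begin{equation}\label{eq:fock}
\Phi_\sigma(x)=e^{-1/(2\sigma^2)}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sigma^j\sqrt{j!}}.
\end{equation}
A \emph{weighting} is a Borel family $\nu=(\nu_x)_{x\in\X_N}$ of positive measures on $G$ with $0<\sup_x\nu_x(G)<\infty$. It is \emph{normalized} if each $\nu_x$ is a probability measure. We set
\[
k_{\sigma,\nu}(x,y)=\int_G\int_G k_\sigma(\varphi_sx,\varphi_ty)\,\nu_x(\dd s)\,\nu_y(\dd t),
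\]
whose feature map is $\Phi(x)=\int\Phi_\sigma(\varphi_tx)\,\nu_x(\dd t)$. The kernel $k^\rho_\lambda$ of \cite{gmp} corresponds to $\nu_x(\dd t)=\rho(\varphi_tx)\lambda(\dd t)$. Point masses $\nu_x$ give the base kernel, as well as alignment to a fixed reference. Weighted frames \cite{dym} are also covered.

\medskip
We call \emph{standard weighting} the one used in \cite{gmp}, rescaled so as to be normalized. It is given by $\rho\equiv1$ in the periodic setting, and by
\[
\rho(x)=\int_\R x(u)^2g_c(u)\,\dd u
\]
in the aperiodic setting, where $g_c$ is the $\mathcal N(0,c^2)$ density and $c>0$ is fixed.

\section{Sample complexity of two-sample tests under time shifts}\label{sec:main}

We fix $0<\delta\le1$, $0<\eps\le\delta/4$, $0<p<1$ and $0<\beta<1-\alpha$, and we put
\[
\kappa=\eps^2/\delta^2.
\]
Constants $C,C_0,C_1,\dots$ and the meaning of ``$N$ large'' depend only on $\alpha,\beta,B,c,p,\eps,\delta$, and on a tolerance $\eta$ when one appears. They never depend on the kernel.

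\subsection{Template alternatives}

Let $\A_N(p)$ be the set of pairs $(P,Q)$ of probability measures on $\X_N$ such that, for some unknown template $x\in\X_N$,
\begin{equation}\label{eq:alt}
P\big(d(x,\cdot)\le\eps\big)\ \ge\ Q\big(d(x,\cdot)<\delta\big)+p.
\end{equation}
All these pairs satisfy $\Pi_*P\ne\Pi_*Q$. The \emph{sample complexity} $n_N(k)$ is the least $n_*\ge2$ such that the MMD test has power at least $1-\beta$ against every pair of $\A_N(p)$, for every $n\ge n_*$. It may be infinite.

\medskip
A small MMD does not by itself imply low power, since the test ignores the scale of the kernel. The next result shows that the relevant quantity is the ratio of the MMD to the diameter.

\begin{prop}\label{prop:power}
Let $k$ be a kernel with feature map $\Phi$.
\begin{enumerate}
\item Suppose that for each $x\in\X_N$ there is a vector $v$ with $\|v\|^2\le A$ such that $f=\ip{v}{\Phi(\cdot)}$ satisfies
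\begin{equation}\label{eq:witness}
\mathbf 1_{\{d(x,\cdot)\le\eps\}}-p/4\ \le\ f\ \le\ \mathbf 1_{\{d(x,\cdot)<\delta\}}+p/4\qquad\text{on }\X_N.
\end{equation}
Then $n_N(k)\le2+CA\diam(k)^2$.
\item For each $\eta>0$ there are constants $n_0,C_0$ with the following property. If $\gamma>0$ and some pair of $\A_N(\frac{1+p}2)$ satisfies $\MMD_k\le\gamma\diam(k)$, then there is a pair of $\A_N(p)$ against which the power is at most $\alpha+\eta$ whenever $n_0\le n\le1/(C_0\gamma^2)$. In particular, $n_N(k)\ge1/(C\gamma^2)$.
\end{enumerate}
\end{prop}

We first give two benchmarks. The second uses a supremum version of the distance-profile statistics of \cite{dubey}, namely
\[
T^{\mathrm{scan}}=\max_{1\le j\le2n}\ \sup_{r\ge0}\ \frac1n\sum_{i=1}^{2n}\chi_{0,i}\mathbf 1_{\{d(Z_j,Z_i)\le r\}}.
\]

\begin{prop}\label{prop:bench}
\begin{enumerate}
\item If $d$ is replaced by the norm distance in \eqref{eq:alt}, then $\sup_Nn_N(k_\sigma)<\infty$ for every $\sigma>0$.
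\item The test that rejects when $T^{\mathrm{scan}}\ge2\sqrt{\log(4n^2/\alpha)/n}$ has level $\alpha$ for the hypothesis $\Pi_*P=\Pi_*Q$. Its power on $\A_N(p)$ is at least $1-\beta$, for every $N$, as soon as $np^2\ge\max\{2/\beta,\,16\log(4n^2/\alpha)\}$.
\end{enumerate}
\end{prop}

Thus the problem is easy for a kernel test when there are no shifts, and it remains easy with shifts if other tests are allowed.

\subsection{Lower bounds for arbitrary kernels}

\begin{theorem}\label{thm:all}
Let $\eta>0$ and let $N$ be large. For every kernel $k$ on $\X_N$, there is a pair of $\A_N(p)$ against which the MMD test has power at most $\alpha+\eta$ whenever $n_0\le n\le N^{\kappa/7}$. In particular,
\[
n_N(k)\ge N^{\kappa/7}.
\]
\end{theorem}

The kernel may depend on $N,\eps,\delta,p$, and it need not be continuous or invariant. The theorem therefore covers every weight and every base kernel in \cite{gmp}. Its proof also strengthens the conclusion of \cite{das} for our two quotients, from bilipschitz to uniform embeddings.

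\begin{cor}\label{cor:embed}
No invariant uniformly continuous map $\Phi$ from $\X$ to a Hilbert space satisfies $\|\Phi(x)-\Phi(y)\|\ge1$ whenever $d(x,y)\ge1$.
\end{cor}

When there are few features, the MMD can be made to vanish exactly.

\begin{theorem}\label{thm:features}
Let $N$ be large and $D\le N^{\kappa/7}$. For every bounded Borel map $f:\X_N\to\R^D$, there is $(P,Q)\in\A_N(p)$ with $\E_Pf=\E_Qf$.
\end{theorem}

\subsection{Weighted Gaussian kernels}

We can now answer the question of the introduction quantitatively. Set
\[
\Lambda(N,\sigma)=\sigma^{-2}+\log N\cdot\log(2+\sigma^2\log N).
\]

\begin{theorem}\label{thm:gauss}
Let $\nu$ be the standard weighting or, in the periodic setting, any normalized weighting. For $N$ large and every $\sigma\ge N^{-1/2}$,
\[
C^{-1}\Lambda(N,\sigma)\ \le\ \log n_N(k_{\sigma,\nu})\ \le\ C\Lambda(N,\sigma).
\]
In the periodic setting, the lower bound holds for every weighting.
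\end{theorem}

For fixed $\sigma$, the sample complexity is $N^{\Theta(\log\log N)}$. Within the range of the theorem, it is polynomial in $N$ exactly when $\sigma^2$ is of order $1/\log N$. The reason why the weight cannot help is as follows. The difficult signals lie in an invariant space of dimension $O(\log N)$. However they are shifted, their low-order moment tensors stay in a space small enough for the argument of Theorem~\ref{thm:features}, and a wide Gaussian kernel gives very little weight to the remaining tensors.

\medskip
In \cite{gmp}, the bandwidth is chosen by the median heuristic. For this data-dependent choice, an example without any perturbation already gives a superpolynomial bound.

\begin{prop}\label{prop:median}
Consider the periodic setting with $\rho\equiv1$, and let $\sigma$ be the median of the distances $\|Z_i-Z_j\|$, $i<j$. Let $\eta>0$. For $N$ large, there are $x,y\in\X_N$ with $d(x,y)\ge1$ and the following property. Suppose that $P$ and $Q$ both give mass $1/2$ to the constant signal $1$, and give their remaining mass to the orbits of $x$ and $y$ respectively. Then the power is at most $\alpha+\eta$ whenever $C\le n\le N^{(\log\log N)/13}$.
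\end{prop}

\begin{remark}\label{rem:floor}
In the periodic setting with $\rho\equiv1$, we also have $n_N(k_{\sigma,\nu})\ge N/C$ for every $\sigma>0$. Indeed, let $x\in\X_N$ be a nonnegative bump supported on an arc of length $C/N$, so that $d(x,-x)\ge\sqrt2$. For $j\ge1$, the tensor $\int(\varphi_tx)^{\otimes j}\lambda(\dd t)$ has squared norm $\int\ip{x}{\varphi_tx}^j\lambda(\dd t)\le C/N$, whereas $1^{\otimes j}$ has norm one. By \eqref{eq:fock}, $\|\Phi(x)-\Phi(-x)\|^2\le(C/N)\|\Phi(x)-\Phi(1)\|^2$ for $N$ large, and Proposition~\ref{prop:power}(ii) applies.
\end{remark}

\subsection{The overlap kernel}\label{sec:overlap}

To do better, we shift each signal according to the standard weighting, add white noise, and measure the overlap of the resulting laws. Let $W$ be an isonormal process on $L^2(G)$, that is, a centered Gaussian process with $\E[W(x)W(y)]=\ip xy$, defined on a standard probability space $(\Omega,\PP)$. For a noise level $h>0$ and $y\in\X$, put
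\[
\cE_y=\exp\Big(\frac{W(y)}h-\frac1{2h^2}\Big).
\]
Under the probability measure $\cE_y\,\dd\PP$, the variable $hW(z)$ has law $\mathcal N(\ip yz,h^2\|z\|^2)$. With $\nu$ the standard weighting, define
\[
L_x=\int_G\cE_{\varphi_tx}\,\nu_x(\dd t)\in L^1(\PP),\qquad k^{\mathrm{ov}}_h(x,y)=\E\min(L_x,L_y).
\]
Thus $1-k^{\mathrm{ov}}_h$ is the total variation distance between the two noisy laws. The integral of the minimum of two densities is a known positive definite kernel \cite{hein}. Here its feature map is
\[
\Psi(x)=\mathbf 1_{\{0\le u\le L_x\}}\in L^2(\PP\otimes\dd u),\qquad\|\Psi(x)\|=1.
\]
This map is continuous, because $\|\Psi(x)-\Psi(y)\|^2=\|L_x-L_y\|_1\le(2+1/h)\|x-y\|$. It is invariant, because the law of $\varphi_tx$ under $\nu_x$ depends only on the orbit of $x$. Hence the associated test has level $\alpha$.

\begin{theorem}\label{thm:overlap}
Let $h^2=\delta^2/(10\log N)$. For $N$ large, $n_N(k^{\mathrm{ov}}_h)\le N^{6\kappa}$. Consequently,
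\[
N^{\eps^2/(7\delta^2)}\ \le\ \inf_kn_N(k)\ \le\ N^{6\eps^2/\delta^2},
\]
whether the infimum runs over all kernels or over continuous invariant kernels.
\end{theorem}

The overlap kernel does not depend on $\eps$ or $p$. Its exponent is at most $3/8$ and tends to zero with $\eps$, which Remark~\ref{rem:floor} excludes for the Haar-averaged Gaussian kernel. The same proof applies to $k^{\mathrm{ov}}_h+k^\rho_\lambda$, which is moreover characteristic on the quotient by \cite{gmp}.

\subsection{The tests in practice}

\textbf{Monte Carlo budget.} Suppose that the standard weighting is approximated by $S$ shifts, drawn independently and once for each observation. The resulting random features lie in the unit ball and have conditional mean $\Phi(Z_i)$, so Lemma~\ref{lem:perm} below applies to them. For fixed $\sigma$, the diameter is bounded below by \eqref{eq:diam}, and our proofs give the rate $N^{\Theta(\log\log N)}$ for every $S\ge1$. The order of the worst-case exponent is thus governed by the bandwidth and not by the budget.

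\medskip
\textbf{Scope of the results.} Our bounds are worst-case and asymptotic in $N$, so they do not contradict the good performance reported in \cite{gmp}. We have not tested the overlap kernel numerically, and we do not determine the optimal constant between $1/7$ and $6$. For aperiodic weightings other than the standard one, our only lower bound is that of Theorem~\ref{thm:all}. Apart from Proposition~\ref{prop:median}, the lower bounds concern kernels chosen before seeing the data.

\section{Proofs}\label{sec:proofs}

We twice use the following consequence of \eqref{eq:alt}. Let $r=(1-p)/4$. For any probability measures $P_1,Q_1$ on $\X_N$,
\begin{equation}\label{eq:mix}
(P,Q)\in\A_N(\tfrac{1+p}2)\quad\Longrightarrow\quad\big((1-r)P+rP_1,\ (1-r)Q+rQ_1\big)\in\A_N(p).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:power}}

Part (ii) of the next lemma is a uniform Hilbert-space version of the asymptotic validity of permutation tests for means with equal sample sizes \cite{romano}.

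\begin{lemma}\label{lem:perm}
Let $(\xi_i)_{i\le n}$ and $(\xi_i)_{n<i\le2n}$ be independent i.i.d.\ samples in the unit ball of a separable Hilbert space, and let $\Delta=\|\E\xi_1-\E\xi_{2n}\|$. Consider the test \eqref{eq:test} with $\xi_i$ in place of $\Phi(Z_i)$.
\begin{enumerate}
\item It fails to reject with probability at most $(8+24B)/(n\Delta^2)$.
\item Let $v,\eta>0$, and suppose that $\operatorname{Var}\ip{w}{\xi_1}\ge v$ for some unit vector $w$. There are $n_0,C_0$, depending only on $v,\eta,\alpha,B$, such that the test rejects with probability at most $\alpha+\eta$ if $n\ge n_0$ and $C_0n\Delta^2\le1$. This remains true with $\|T_b\|>\|T_0\|$ in \eqref{eq:test}.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the signs, $T_b$ has mean $(\sum_{i\le n}\chi_{b,i})(\E\xi_1-\E\xi_{2n})$ and total variance at most $2n$.

(i) For $b\ge1$ we have $\E(\sum_{i\le n}\chi_{b,i})^2=n^2/(2n-1)\le n$, so $\E\|T_b\|^2\le6n$. Markov's inequality gives
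\[
\PP(\|T_b\|\ge n\Delta/2)\le\frac{24}{n\Delta^2},\qquad\PP(\|T_0\|\le n\Delta/2)\le\frac8{n\Delta^2}.
\]
Outside these $B+1$ events, the test rejects.

(ii) Let $\mathcal R$ be the set of $t=(t_0,\dots,t_B)\in\R^{B+1}$ with $1+\#\{b\ge1:t_b\ge t_0\}\le\alpha(B+1)$. Fix $\tau>0$. By mollification, choose $g:\R^{B+1}\to[0,1]$ with three bounded derivatives, equal to $1$ on the closure of $\mathcal R$ and to $0$ at sup-distance at least $\tau$ from $\mathcal R$. The function
\[
F(z_0,\dots,z_B)=g\big(\sqrt{1+\|z_0\|^2},\dots,\sqrt{1+\|z_B\|^2}\big)
\]
has three Fr\'echet derivatives bounded in terms of $\tau,\alpha,B$. For either treatment of ties, the rejection probability is at most $\E F\big((T_b/\sqrt{2n})_b\big)$.

Condition on the signs. Centering the $\xi_i$ changes this expectation by $O(\sqrt n\Delta)$. Next replace the centered vectors, one at a time, by independent centered Gaussian vectors with the same covariances. The Taylor terms of order at most two have equal expectations, and all third moments are bounded by an absolute constant. The total change is therefore $O(n^{-1/2})$.

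For $a\in\{\pm1\}^{B+1}$, let $n_a$ be the number of indices $i$ with $(\chi_{b,i})_b=a$. The argument of $F$ now has the law of
\[
\sum_a\sqrt{n_a/2n}\;(a_b\zeta_a)_{0\le b\le B}.
\]
Here the $\zeta_a$ are independent centered Gaussian vectors, with the covariance $\Sigma_+$ of $\xi_1$ if $a_0=1$ and the covariance $\Sigma_-$ of $\xi_{2n}$ otherwise. The count $n_a$ is a sum of $n$ negatively correlated indicators of mean $2^{-B}$. Replacing $n_a/2n$ by $2^{-B-1}$ thus changes the expectation by $o(1)$, uniformly in the laws of the $\xi_i$. After this replacement, the $B+1$ components are jointly Gaussian and uncorrelated. They are therefore independent, with common covariance $\Sigma=(\Sigma_++\Sigma_-)/2$.

It remains to bound $\E g(t)$, where $t_b=\sqrt{1+\|z_b\|^2}$ and the $z_b$ are i.i.d.\ $\mathcal N(0,\Sigma)$. By exchangeability, $\PP(t\in\mathcal R)\le\alpha$. If $g(t)>0$ and $t\notin\mathcal R$, then $|t_b-t_0|\le2\tau$ for some $b\ge1$. This forces
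\[
t_b+t_0>\tau^{-1/2}\qquad\text{or}\qquad|t_b^2-t_0^2|\le2\tau^{1/2}.
\]
The first event has probability $O(\tau^{1/2})$, since $\E t_b^2\le2$. For the second, write $t_b^2$ as $\lambda_1Y^2$ plus an independent variable, where $Y$ is standard normal and $\lambda_1\ge v/2$ is the top eigenvalue of $\Sigma$. As $Y^2$ has a decreasing density, this event has probability at most $\PP(Y^2\le8\tau^{1/2}/v)$. We conclude by choosing first $\tau$, then $n_0$ and $C_0$.
\end{proof}

We turn to the proposition. If $\diam(k)=0$, the test never rejects and \eqref{eq:witness} cannot hold for the template of an alternative, so there is nothing to prove. Otherwise, fix $z_0\in\X_N$ and apply the lemma to $\xi_i=(\Phi(Z_i)-\Phi(z_0))/\diam(k)$.

In (i), conditions \eqref{eq:alt} and \eqref{eq:witness} give $\E_Pf-\E_Qf\ge p/2$. Hence $\MMD_k^2(P,Q)\ge p^2/(4A)$, and Lemma~\ref{lem:perm}(i) applies.

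In (ii), choose $y,z$ with $\|\Phi(y)-\Phi(z)\|\ge\diam(k)/2$, and use \eqref{eq:mix} with $P_1=Q_1$ uniform on $\{y,z\}$. For the new pair we have $\Delta\le\gamma$, and the variance condition holds with $v=r/16$. Lemma~\ref{lem:perm}(ii) gives the claim. Taking $\eta<1-\beta-\alpha$ and $C=C_0n_0$ gives the bound on $n_N(k)$. \qed

\subsection{Proof of Proposition~\ref{prop:bench}}

(i) Take a continuous function from $[-1,1]$ to $[0,1]$ that equals $0$ up to $1-\delta^2/2$ and $1$ from $1-\eps^2/2$ onwards. Approximate it uniformly within $p/4$ by a polynomial $\sum_ja_jt^j$. Then $f(z)=\sum_ja_j\ip xz^j$ satisfies \eqref{eq:witness} for the norm distance. By \eqref{eq:fock}, we may take $A=e^{1/\sigma^2}\sum_ja_j^2\sigma^{2j}j!$, which depends on neither $x$ nor $N$. The proof of Proposition~\ref{prop:power}(i) applies unchanged.

\medskip
(ii) Under the null hypothesis, the matrix $(d(Z_i,Z_j))$ is exchangeable. We may thus replace $\chi_0$ by an independent uniform permutation of it. The balls in $T^{\mathrm{scan}}$ define at most $4n^2$ sets of indices. For each of them, Hoeffding's inequality for sampling without replacement \cite{hoeffding} bounds by $e^{-nt^2/4}$ the probability that the signs sum to at least $nt$. This proves the level.

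Under \eqref{eq:alt}, Chebyshev's inequality shows that the empirical version of \eqref{eq:alt} holds with $p/2$ in place of $p$, with probability at least $1-2/(np^2)$. On this event, some $Z_j$ satisfies $d(x,Z_j)\le\eps$. The ball of radius $2\eps$ around $Z_j$ contains $\{d(x,\cdot)\le\eps\}$ and is contained in $\{d(x,\cdot)<\delta\}$. Hence $T^{\mathrm{scan}}\ge p/2$, and the test rejects. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

\textbf{A torus of signals.} In the periodic setting, let $\psi=1$, $\omega_0=0$ and $K=1$. In the aperiodic setting, fix an even nonnegative Schwartz function $\psi$ with $\|\psi\|=1$, $s(\psi)\le1$ and Fourier transform supported in some interval $[-\omega_0,\omega_0]$. A suitably rescaled square of a real even band-limited Schwartz function will do. In this case, let $K=\lceil100\pi\omega_0/\eps\rceil$, so that $K>2\omega_0$.

Given an amplitude $a\in(0,1]$ and distinct integers $\omega_1,\dots,\omega_J\in\{1,\dots,M\}$, define
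\begin{equation}\label{eq:torus}
x_\theta(u)=\psi(u)\Big(\sqrt{1-a^2}+a\sqrt{2/J}\sum_{j=1}^J\cos(K\omega_ju+\theta_j)\Big),\qquad\theta\in(\R/2\pi\Z)^J.
\end{equation}
Throughout, $\Theta$ is uniform on $(\R/2\pi\Z)^J$.

\begin{lemma}\label{lem:torus}
If $\omega_0+KM\le N$, then $x_\theta\in\X_N$. Moreover, $\ip{\psi}{\varphi_tx_\theta}\ge0$ and
\begin{gather}
\ip{x_\theta}{\varphi_tx_{\theta'}}=\ip{\psi}{\varphi_t\psi}\Big(1-a^2+\frac{a^2}J\sum_{j=1}^J\cos(\theta_j-\theta'_j+K\omega_jt)\Big),\label{eq:corr}\\
\PP\big(d(x_\theta,x_\Theta)<a\big)\le32Me^{-0.16J}.\label{eq:far}
\end{gather}
\end{lemma}

\begin{proof}
Let $F$ be integrable with spectrum in $[-2\omega_0,2\omega_0]$, and let $f$ be a trigonometric polynomial with frequencies in $K\Z$. Then $\int Ff\,\dd\lambda$ equals $\int F\,\dd\lambda$ times the constant term of $f$. Taking $F=\psi\,\varphi_t\psi$ gives \eqref{eq:corr}, $\|x_\theta\|=1$, and $\ip\psi{\varphi_tx_\theta}=\sqrt{1-a^2}\ip\psi{\varphi_t\psi}\ge0$. In the aperiodic setting, taking $F(u)=u^2\psi(u)^2$ gives $s(x_\theta)\le1$. Plancherel's identity gives $\|x_\theta'\|\le\omega_0+KM$.

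Since $0\le\ip\psi{\varphi_t\psi}\le1$, the event in \eqref{eq:far} implies that $J^{-1}\sum_j\cos(\theta_j-\Theta_j+\omega_jt)>1/2$ for some $t$. This function of $t$ is $2\pi$-periodic and $M$-Lipschitz, so it then exceeds $0.4$ at one of $32M$ equally spaced points. At a fixed point this has probability at most $e^{-0.16J}$, by the Chernoff bound and the inequality $\E e^{s\cos\Theta_1}\le e^{s^2/4}$.
\end{proof}

\textbf{Choice of the frequencies.} Let
\[
a=\delta,\qquad\ell=\lfloor(\log N)/6\rfloor,\qquad J=50\ell,\qquad M=\lfloor e^{5.7\ell}\rfloor.
\]
The number of $m\in\Z^J$ with $|m|_1\le\ell$ is at most $\binom{2J+\ell}{\ell}\le(101e)^\ell<M$. We can therefore choose $\omega_1,\dots,\omega_J\in\{1,\dots,M\}$ one after another so that
\begin{equation}\label{eq:relation}
m\cdot\omega\ne0\qquad\text{whenever }0<|m|_1\le\ell.
\end{equation}
Indeed, at step $j$, each $m$ whose last nonzero coordinate is $m_j$ excludes at most one value of $\omega_j$. For $N$ large, \eqref{eq:relation} makes the $\omega_j$ distinct, and $\omega_0+KM\le N$ because $M\le N^{0.95}$.

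Let $\mathcal T_N\subset\X_N$ be the resulting set of signals $x_\theta$. It lies in the span $\mathcal V_N$ of the functions $\psi$, $\psi\cos(K\omega_j\cdot)$ and $\psi\sin(K\omega_j\cdot)$. We have $\dim\mathcal V_N\le17\log N$, and $\mathcal V_N$ is shift-invariant in the periodic setting.

\medskip
\textbf{The alternatives.} Let $U$ be uniform on $[-\pi,\pi]$, and let $\zeta\sim\mathcal N(0,0.95^2\kappa I_J)$ be independent of $U$. Let $P_\theta$ be the law of $x_{\theta+\omega U+\zeta}$, and let $Q_0$ be the law of $x_\Theta$.

\begin{lemma}\label{lem:hard}
As $N\to\infty$, we have $P_\theta(d(x_\theta,\cdot)\le\eps)\to1$ and $Q_0(d(x_\theta,\cdot)<\delta)\to0$, uniformly in $\theta$. Moreover, every Borel map $\Phi$ from $\mathcal T_N$ to the unit ball of a separable Hilbert space satisfies
\begin{equation}\label{eq:gap}
\E\,\|\E_{P_\Theta}\Phi-\E_{Q_0}\Phi\|^2\le N^{-0.15\kappa}.
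\end{equation}
\end{lemma}

\begin{proof}
Taking $t=U/K$ in \eqref{eq:corr} gives
\[
d(x_\theta,x_{\theta+\omega U})\le\|\psi-\varphi_{U/K}\psi\|\le\pi\omega_0/K\le\eps/100.
\]
Taking $t=0$ gives $\|x_{\theta+\omega U}-x_{\theta+\omega U+\zeta}\|^2\le\delta^2|\zeta|_2^2/J$, and the right-hand side tends to $(0.95\eps)^2$ in probability. This proves the first limit. The second follows from \eqref{eq:far}, whose right-hand side is at most $32e^{-2.3\ell}$.

Let $F(\theta)=\Phi(x_\theta)$, with Fourier coefficients $\widehat F(m)$, so that $\widehat F(0)=\E_{Q_0}\Phi$. The function $\theta\mapsto\E_{P_\theta}\Phi$ has Fourier coefficients
\[
\widehat F(m)\,\E e^{im\cdot(\omega U+\zeta)}=\widehat F(m)\,\mathbf 1_{\{m\cdot\omega=0\}}\,e^{-0.95^2\kappa|m|_2^2/2}.
\]
If $m\ne0$ and $m\cdot\omega=0$, then $|m|_2^2\ge|m|_1\ge\ell+1\ge(\log N)/6$ by \eqref{eq:relation}. Since $0.95^2/6>0.15$ and $\sum_m\|\widehat F(m)\|^2\le1$, Parseval's identity gives \eqref{eq:gap}.
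\end{proof}

For $N$ large, every pair $(P_\theta,Q_0)$ thus belongs to $\A_N(\frac{1+p}2)$. Apply \eqref{eq:gap} to the feature map of $k$, translated and rescaled. For some $\theta$, we obtain
\[
\MMD_k^2(P_\theta,Q_0)\le N^{-0.15\kappa}\diam(k)^2.
\]
Since $0.15>1/7$, Proposition~\ref{prop:power}(ii) proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:embed}}

Such a map $\Phi$ has separable range. It is bounded, since any two points of $\X$ are joined by an arc of length at most $\pi$. Take $\delta=1$, and choose $\eps\le1/4$ so that $d(x,y)\le\eps$ implies $\|\Phi(x)-\Phi(y)\|\le1/2$. By Lemma~\ref{lem:hard}, $\|\Phi(x_\theta)-\E_{P_\theta}\Phi\|\le1/2+o(1)$ uniformly in $\theta$. Together with \eqref{eq:gap}, this gives
\[
\E\|\Phi(x_\Theta)-\E_{Q_0}\Phi\|^2\le1/4+o(1).
\]
The left-hand side equals $\frac12\E\|\Phi(x_\Theta)-\Phi(x_{\Theta'})\|^2$ for an independent copy $\Theta'$. By \eqref{eq:far} it is at least $1/2-o(1)$, a contradiction. \qed

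\subsection{Proof of Theorem~\ref{thm:features}}\label{sec:pf-features}

We prove a stronger statement. \emph{If $f$ is bounded and Borel on $\mathcal T_N$, and $f(\mathcal T_N)$ spans a space of dimension at most $D\le N^{\kappa/7}$, then $\E_Pf=\E_Qf$ for some pair of $\A_N(p)$ supported on $\mathcal T_N$.} The passage from dimension to a Hilbert norm is a standard device, see \cite{linial}.

Let $\mathcal K$ be the convex hull of $\{f(y)-f(z):y,z\in\mathcal T_N\}$. It is bounded and symmetric, and we may assume $\mathcal K\ne\{0\}$. By John's theorem \cite{john}, its span has a Euclidean norm $|\cdot|$ such that
\[
\{|v|<1\}\subset\mathcal K\subset\{|v|\le\sqrt D\}.
\]
Apply Lemma~\ref{lem:hard} to $(f-f(z_0))/\sqrt D$, with $z_0\in\mathcal T_N$. For some $\theta$, the vector $v=\E_{P_\theta}f-\E_{Q_0}f$ satisfies $|v|^2\le N^{\kappa/7-0.15\kappa}$. For $N$ large, it follows that $(1-r)v/r\in\mathcal K$. Hence
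\[
(1-r)v=r\,(\E_{Q_1}f-\E_{P_1}f)
\]
for some finitely supported probability measures $P_1,Q_1$ on $\mathcal T_N$. The pair obtained from $(P_\theta,Q_0)$ by \eqref{eq:mix} has equal means. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

We first record three properties of the standard aperiodic weighting.

\begin{lemma}\label{lem:weight}
In the aperiodic setting, let $x,y\in\X_N$. Then:
\begin{enumerate}
\item $\int(\mu(x)+t)^2\,\nu_x(\dd t)\le1+c^2$;
\item $g_c(0)\exp\big(-(1+\mu(x)^2)/2c^2\big)\le\rho(x)\le g_c(0)$;
\item if $\|x-y\|\le1$, then $|\mu(x)-\mu(y)|\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $\nu_x$ is the law of $cY-V$, where $Y$ is standard normal and $V$ is independent with density $x^2$. This gives (i). The lower bound in (ii) is Jensen's inequality, and the upper bound is clear. For (iii), note that $\ip xy\ge1/2$ and
\[
|\mu(x)-\mu(y)|\,\ip xy\le\int\big(|u-\mu(x)|+|u-\mu(y)|\big)|x(u)y(u)|\,\dd u\le s(x)+s(y)\le2.\qedhere
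\]
\end{proof}

Let $R^2=8(1+c^2)/p$. Put $I_x=\{t:|\mu(x)+t|\le R\}$ in the aperiodic setting, and $I_x=G$ in the periodic setting. For the normalized weightings of the theorem,
\begin{equation}\label{eq:tight}
\nu_x(I_x)\ge1-p/8.
\end{equation}
Below, $\Phi$ denotes the feature map of $k_{\sigma,\nu}$.

\medskip
\textbf{Upper bound.} Fix a template $x\in\X_N$. In the aperiodic setting, shift it so that $\mu(x)=0$. Choose a set $\Gamma$ of at most $CN$ points that is $\eps/(2N)$-dense in $G$ (periodic setting) or in $[-R-4,R+4]$ (aperiodic setting). We use the notation of Section~\ref{sec:overlap} with $h^2=\delta^4/(64\log N)$, and define
\[
\mathcal G=\Big\{\max_{u\in\Gamma}hW(\varphi_ux)\ge1-\delta^2/4\Big\},\qquad F(y)=\E[\mathbf 1_{\mathcal G}\,\cE_y]\in[0,1].
\]
If $d(x,y)\ge\delta$, then $\ip y{\varphi_ux}\le1-\delta^2/2$ for all $u$. Hence $F(y)\le|\Gamma|e^{-\delta^4/(32h^2)}\le C/N$.

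Now let $y=\varphi_tz$, where $z\in\X_N$, $d(x,z)\le\eps$ and $t\in I_z$. There is $u$ with $\|y-\varphi_ux\|\le3\eps/2$, and in the aperiodic setting $|u|\le R+4$ by Lemma~\ref{lem:weight}(iii). So some $u'\in\Gamma$ satisfies $\|y-\varphi_{u'}x\|\le2\eps\le\delta/2$, which gives $\ip y{\varphi_{u'}x}\ge1-\delta^2/8$. Hence $F(y)\ge1-e^{-\delta^4/(128h^2)}=1-N^{-1/2}$.

Since $\E[\cE_y\cE_{y'}]=e^{\ip y{y'}/h^2}$, the map $\cE_y\mapsto\bigoplus_jy^{\otimes j}/(h^j\sqrt{j!})$ extends to a linear isometry on the closed span of the $\cE_y$ in $L^2(\PP)$. Let $(a_j)_{j\ge0}$ be the image of the projection of $\mathbf 1_{\mathcal G}$ on that span. Then
\[
F(y)=\sum_{j\ge0}\frac{\ip{a_j}{y^{\otimes j}}}{h^j\sqrt{j!}},\qquad\sum_j\|a_j\|^2\le1.
\]
Let $F_q$ be the sum of the terms with $j\le q=\lceil6/h^2\rceil$. By the Cauchy--Schwarz inequality, $|F-F_q|^2\le\sum_{j>q}(e/(h^2j))^j\le2^{-q}$ on $\X$. Set $v=e^{1/(2\sigma^2)}\bigoplus_{j\le q}(\sigma/h)^ja_j$. Then
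\[
\ip v{\Phi(z)}=\int_GF_q(\varphi_tz)\,\nu_z(\dd t).
\]
By the above estimates and \eqref{eq:tight}, this function satisfies \eqref{eq:witness} for $N$ large. Finally,
\[
\log\|v\|^2\le\sigma^{-2}+q\log\max(1,\sigma^2/h^2)\le C\Lambda(N,\sigma).
\]
As $\diam(k_{\sigma,\nu})\le2$, Proposition~\ref{prop:power}(i) gives the upper bound.

\medskip
For the lower bound, rescale $\nu$ so that $\sup_x\nu_x(G)=1$, and put $\tau=\sigma^2\log N$. We distinguish three ranges of $\tau$.

\medskip
\textbf{Large bandwidths.} We first claim that
\begin{equation}\label{eq:diam}
\diam(k_{\sigma,\nu})\ge\frac{e^{-1/(2\sigma^2)}}{C(1+\sigma)}.
\end{equation}
Write $\Delta=e^{1/(2\sigma^2)}\diam(k_{\sigma,\nu})$. In the periodic setting, comparing the components of degree one at the constant signals $\pm1$ gives $\nu_1(G)\le\sigma\Delta$. The components of degree zero give $\nu_y(G)\le\nu_1(G)+\Delta$ for all $y$. Hence $1\le(1+\sigma)\Delta$. In the aperiodic setting, the components of degree one at $\pm\psi$ give $\sigma\Delta\ge2\|\int\varphi_t\psi\,\nu_\psi(\dd t)\|$, which is a positive constant. This proves \eqref{eq:diam}.

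Choose $b>0$ with $b\log(e(1+17/b))<\kappa/7$. Let $q=\lfloor b\log N\rfloor$, and let $\Phi_{\le q}$ consist of the components of $\Phi$ of degree at most $q$. In the periodic setting, $\mathcal V_N$ is invariant. So, whatever the weighting, $\Phi_{\le q}(\mathcal T_N)$ lies in the space of symmetric tensors of degree at most $q$ over $\mathcal V_N$. In the aperiodic setting, $\rho$ is a quadratic form with $\int\rho(\varphi_tx)\,\dd t=\|x\|^2$. So $\Phi_{\le q}$ agrees on $\mathcal T_N$ with a polynomial map of degree at most $q+2$ on $\mathcal V_N$. In both cases, for $N$ large, $\Phi_{\le q}(\mathcal T_N)$ spans a space of dimension at most
\[
\binom{\dim\mathcal V_N+q+2}{q+2}\le\big(e(1+17/b)\big)^{b\log N+2}\le N^{\kappa/7}.
\]
By Section~\ref{sec:pf-features}, applied with $\frac{1+p}2$ in place of $p$, there is $(P,Q)\in\A_N(\frac{1+p}2)$ with $\E_P\Phi_{\le q}=\E_Q\Phi_{\le q}$. If $\tau\ge(e/b)^2$, then for every $x$,
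\begin{equation}\label{eq:tail}
\|\Phi(x)-\Phi_{\le q}(x)\|^2\le e^{-1/\sigma^2}\sum_{j>q}\frac{\sigma^{-2j}}{j!}\le\frac{\sigma^{-2(q+1)}}{(q+1)!}\le\Big(\frac e{b\tau}\Big)^{q+1}\le\tau^{-(b/2)\log N}.
\end{equation}
Together with \eqref{eq:diam} and $\sigma^2\le\tau$, this gives
\[
\frac{\MMD^2_{k_{\sigma,\nu}}(P,Q)}{\diam(k_{\sigma,\nu})^2}\le C\tau N^{1/\tau}\tau^{-(b/2)\log N}\le\tau^{-(b/4)\log N},
\]
provided $N$ is large and $\tau$ is at least a suitable constant $\tau_1\ge3$. In this range $\Lambda\le3\log N\log\tau$, and Proposition~\ref{prop:power}(ii) gives the lower bound.

\medskip
\textbf{Small bandwidths.} Suppose that $\tau\le1$, so that $\log N\le\sigma^{-2}\le N$. We use \eqref{eq:torus} with different parameters: $a=\eps/2$, $J=M=\lfloor N/2K\rfloor$ and $\omega_j=j$. Let $P$ and $Q$ be the laws of $x_\Theta$ and $-x_\Theta$. We have $\|x_\theta-\psi\|^2=2-2\sqrt{1-a^2}\le\eps^2$, and $d(\psi,-x_\theta)\ge\sqrt2$ by Lemma~\ref{lem:torus}. Hence $(P,Q)\in\A_N(\frac{1+p}2)$.

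Since $k_{\sigma,\nu}(x,y)\le e^{-d(x,y)^2/2\sigma^2}$, the bound \eqref{eq:far} gives
\[
\max\big(\|\E_P\Phi\|^2,\|\E_Q\Phi\|^2\big)\le e^{-\eps^2/(8\sigma^2)}+32Je^{-0.16J}\le e^{-b'/\sigma^2}
\]
for a constant $b'>0$ and $N$ large. Assume now that $\tau\le\tau_0=\min(1,b'/10)$, so that $e^{-b'/\sigma^2}\le N^{-10}$.

There are $y\in\X_N$ and an interval $I$ of length $\sigma/N$ with $\nu_y(I)\ge\sigma/(CN)$. In the periodic setting, take $y$ with $\nu_y(G)\ge1/2$ and use the pigeonhole principle. In the aperiodic setting, take $y=\psi$ and use Lemma~\ref{lem:weight}(ii). Then $\|\Phi(y)\|^2\ge e^{-1/2}\nu_y(I)^2\ge N^{-3}/C$, and so $\diam(k_{\sigma,\nu})\ge\|\Phi(y)-\E_P\Phi\|\ge N^{-2}$. It follows that
\[
\frac{\MMD^2_{k_{\sigma,\nu}}(P,Q)}{\diam(k_{\sigma,\nu})^2}\le4N^4e^{-b'/\sigma^2}\le e^{-b'/(2\sigma^2)}.
\]
In this range $\Lambda\le3\sigma^{-2}$, and Proposition~\ref{prop:power}(ii) applies again.

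\medskip
\textbf{Intermediate bandwidths.} If $\tau_0\le\tau\le\tau_1$, then $\Lambda\le C\log N$, and the lower bound follows from Theorem~\ref{thm:all}. \qed

\subsection{Proof of Proposition~\ref{prop:median}}

Take the torus $\mathcal T_N$ with amplitude $a=1$. By \eqref{eq:far}, it contains $x,y$ with $d(x,y)\ge1$, and both are orthogonal to the constant signal. The tensor $\int(\varphi_tx_\theta)^{\otimes j}\lambda(\dd t)$ is a trigonometric polynomial in $\theta$, whose frequencies $m$ satisfy $|m|_1\le j$ and $m\cdot\omega=0$. By \eqref{eq:relation}, it does not depend on $\theta$ when $j\le\ell$. For all $\sigma\in[1,2]$, the first two inequalities of \eqref{eq:tail} with $q=\ell$, and the components of degree one, therefore give
\[
\|\Phi(x)-\Phi(y)\|\le\frac2{\sqrt{(\ell+1)!}}=N^{-(1/12+o(1))\log\log N},\qquad\|\Phi(1)-\Phi(x)\|\ge\frac14.
\]
The proportion of pairs of observations that lie on different orbits tends to $5/8$ in probability. So the median bandwidth lies in $[1,2]$ with probability at least $1-\eta/2$ when $n\ge C$.

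Put $\xi_i=\mathbf 1_{\{Z_i=1\}}$ and $m_b=|\sum_i\chi_{b,i}\xi_i|$, which is an integer. On the above event, for $N$ large and $n\le N^{(\log\log N)/13}$,
\[
\big|\,\|T_b\|-m_b\|\Phi(1)-\Phi(x)\|\,\big|\le n\|\Phi(x)-\Phi(y)\|<1/8.
\]
Thus $m_b>m_0$ implies $\|T_b\|>\|T_0\|$. The MMD test can then reject only if the test based on the $\xi_i$, with strict inequalities in \eqref{eq:test}, rejects. The $\xi_i$ are i.i.d.\ with variance $1/4$. By Lemma~\ref{lem:perm}(ii), this has probability at most $\alpha+\eta/2$ for $n\ge C$. \qed

\subsection{Proof of Theorem~\ref{thm:overlap}}

Fix a template $x\in\X_N$, and let $A=N^{5.5\kappa}$. The vector $v=A\,\mathbf 1_{\{0\le u\le L_x/A\}}$ satisfies $\|v\|^2=A$, and
\[
f(z)=\ip v{\Psi(z)}=\E\min(L_x,AL_z)\in[0,1].
\]
By Proposition~\ref{prop:power}(i), it suffices to check \eqref{eq:witness}. All estimates below are uniform in $x,z\in\X_N$.

\medskip
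\textbf{Signals close to the template.} Let $d(x,z)\le\eps$. By invariance, we may assume that $\|x-z\|\le1.01\eps$. There is a constant $b>0$ such that $\nu_z\ge b\,\nu_x$ on $I_x$. This is trivial in the periodic setting. In the aperiodic setting, Lemma~\ref{lem:weight}(ii) and (iii) give it with $b=\exp(-(1+(R+4)^2)/2c^2)$. The minimum of two integrals is at least the integral of the minimum, so
\[
f(z)\ge\int_{I_x}\E\min\big(\cE_{\varphi_tx},\,bA\,\cE_{\varphi_tz}\big)\,\nu_x(\dd t).
\]
The integrand is at least the probability, under $\cE_{\varphi_tx}\,\dd\PP$, that $\log(\cE_{\varphi_tx}/\cE_{\varphi_tz})\le\log(bA)$. This logarithm is Gaussian, with mean
\[
\frac{\|x-z\|^2}{2h^2}\le5.2\,\kappa\log N
\]
and variance equal to twice its mean. Since $\log(bA)=5.5\kappa\log N+\log b$, the probability tends to one. By \eqref{eq:tight}, $f(z)\ge1-p/4$ for $N$ large.

\medskip
\textbf{Signals far from the template.} Let $d(x,z)\ge\delta$. Partition $G$ into intervals $G_i$ with a common length between $\delta/(400N)$ and $\delta/(200N)$. We claim that
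\begin{equation}\label{eq:renyi}
\sum_i\sqrt{\nu_y(G_i)}\le C\sqrt N\qquad\text{for all }y\in\X_N.
\end{equation}
In the periodic setting, there are at most $CN$ intervals, and the Cauchy--Schwarz inequality suffices. In the aperiodic setting, put $w_i=1+\inf_{t\in G_i}(\mu(y)+t)^2$. Then $\sum_iw_i\nu_y(G_i)\le2+c^2$ by Lemma~\ref{lem:weight}(i), and $\sum_i1/w_i\le CN$. The Cauchy--Schwarz inequality again gives \eqref{eq:renyi}.

Write $L_y=\sum_i\nu_y(G_i)L_{y,i}$, where $L_{y,i}$ is the average of $\cE_{\varphi_ty}$ under $\nu_y(\cdot\mid G_i)$. Fix $i,j$ and points $t_i\in G_i$, $t_j\in G_j$. Let $w$ be the unit vector in the direction of $\varphi_{t_i}x-\varphi_{t_j}z$. For all $s\in G_i$ and $t\in G_j$,
\[
\ip{\varphi_sx-\varphi_tz}{w}\ge\delta-2\cdot\frac\delta{200}=0.99\,\delta.
\]
We have $\E[\cE_ye^{\gamma W(w)}]=\exp(\gamma^2/2+\gamma\ip yw/h)$ for all real $\gamma$. With $\gamma=0.99\delta/(2h)$, the Cauchy--Schwarz inequality yields
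\[
\E\sqrt{L_{x,i}L_{z,j}}\le\Big(\E\big[L_{x,i}e^{-\gamma W(w)}\big]\,\E\big[L_{z,j}e^{\gamma W(w)}\big]\Big)^{1/2}\le\exp\Big(-\frac{(0.99\delta)^2}{8h^2}\Big)\le N^{-1.22}.
\]
We now use $\min(L_x,AL_z)\le\sqrt{AL_xL_z}$, the subadditivity of the square root, and \eqref{eq:renyi}:
\[
f(z)\le\sqrt A\sum_{i,j}\sqrt{\nu_x(G_i)\nu_z(G_j)}\;N^{-1.22}\le CN^{2.75\kappa-0.22}.
\]
Since $\kappa\le1/16$, the exponent is negative, and $f(z)\le p/4$ for $N$ large.

\medskip
Hence \eqref{eq:witness} holds, and $n_N(k^{\mathrm{ov}}_h)\le2+CN^{5.5\kappa}\le N^{6\kappa}$. The lower bound on $\inf_kn_N(k)$ is Theorem~\ref{thm:all}. \qed

\begin{thebibliography}{99}

\bibitem{gretton} A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13:723--773, 2012.

\bibitem{haasdonk} B.~Haasdonk, A.~Vossen and H.~Burkhardt. Invariance in kernel methods by Haar-integration kernels. In \emph{Scandinavian Conference on Image Analysis}, 2005.

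\bibitem{mroueh} Y.~Mroueh, S.~Voinea and T.~Poggio. Learning with group invariant features: a kernel perspective. In \emph{NeurIPS}, 2015.

\bibitem{gmp} M.~Giacofci, A.~Meynaoui and A.~Podgorny. A kernel two-sample test invariant under group action with applications to functional data. arXiv:2603.16294, 2026.

\bibitem{ramdas} A.~Ramdas, S.~Reddi, B.~P\'oczos, A.~Singh and L.~Wasserman. On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. In \emph{AAAI}, 2015.

\bibitem{bendavid} S.~Ben-David, N.~Eiron and H.~U. Simon. Limitations of learning via embeddings in Euclidean half spaces. \emph{J. Mach. Learn. Res.}, 3:441--461, 2002.

\bibitem{bandeira} A.~S. Bandeira, P.~Rigollet and J.~Weed. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546, 2017.

\bibitem{khot} S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 334:821--852, 2006.

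\bibitem{das} A.~Das and C.~Rosendal. A sphere obstruction for the Hilbert shift quotient. arXiv:2610.31468, 2026.

\bibitem{cahill} J.~Cahill, J.~W. Iverson and D.~G. Mixon. Towards a bilipschitz invariant theory. \emph{Appl. Comput. Harmon. Anal.}, 72:101669, 2024.

\bibitem{andoni} A.~Andoni and P.~Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In \emph{FOCS}, 2006.

\bibitem{odonnell} R.~O'Donnell, Y.~Wu and Y.~Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). \emph{ACM Trans. Comput. Theory}, 6(1), 2014.

\bibitem{dym} N.~Dym, H.~Lawrence and J.~W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In \emph{ICML}, 2024.

\bibitem{dubey} P.~Dubey, Y.~Chen and H.-G. M\"uller. Metric statistics: exploration and inference for random objects with distance profiles. \emph{Ann. Statist.}, 52(2), 2024.

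\bibitem{hein} M.~Hein and O.~Bousquet. Hilbertian metrics and positive definite kernels on probability measures. In \emph{AISTATS}, 2005.

\bibitem{romano} J.~P. Romano. On the behavior of randomization tests without a group invariance assumption. \emph{J. Amer. Statist. Assoc.}, 85:686--692, 1990.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{linial} N.~Linial, S.~Mendelson, G.~Schechtman and A.~Shraibman. Complexity measures of sign matrices. \emph{Combinatorica}, 27:439--463, 2007.

\bibitem{john} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, pages 187--204. Interscience, 1948.

\end{thebibliography}
\end{document}
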